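\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,cite}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\eb}{\overline{\epsilon}}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\et}{\tilde{\epsilon}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\Jb}{\bar{J}}

\begin{document}

\title{Adaptive Scan for Atomic Force Microscopy:\\ A Short Stability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scan rate of an atomic force microscope can be tuned online by
extremum seeking. Wang, Ruppert, Manzie, Ne\v{s}i\'c and Yong proved that
their scheme is semi-globally practically asymptotically stable when the
plant is uniformly stable and the cost is unimodal and slowly varying.
In this paper, a short and elementary proof of their theorem is given.
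The mean value theorem fixes the sign of the scan rate update away from
the optimum, and this one fact yields both convergence and admissibility
of the scan rate. No Taylor remainder, averaging theorem or small-gain
argument is needed. Two conditions used implicitly in the original proof
are stated explicitly: the optimum stays away from the largest admissible
rate, and the smoothness bounds are uniform in the number of scan lines.
Examples show that neither can be omitted.
\end{abstract}

\section{Introduction}

In Atomic Force Microscopy (AFM), a faster scan produces a larger
regulation error, and the best compromise changes as the probe crosses the
sample. The scheme of \cite{Wang2017,Wang2019} follows this compromise by
applying extremum seeking (ES) to the scan rate. Its guarantee,
\cite[Theorem~1]{Wang2019}, is semi-global practical asymptotic stability
(SGPAS), with the scan rate remaining in its admissible interval.

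The classical analyses of ES rest on averaging and singular perturbations
\cite{Krstic2000,Tan2006}. Plants with periodic steady states are treated
in \cite{Haring2013}, which provides the moving-average filter used here,
and more general time-varying steady states in \cite{Hazeleger2020}.
The proof in \cite{Wang2019} adapts \cite{Haring2013} to a drifting cost.
It writes the update as a gradient plus four perturbations, one of them a
Taylor remainder. Three propositions, including a Lyapunov--Razumikhin
estimate, are then joined by a small-gain argument under ten parameter
inequalities. A further argument keeps the scan rate admissible. We know
of no other proof of this theorem.

Alternative methods exist for static maps, based on time delays
\cite{Zhu2022} or on periodic solutions \cite{Karafyllis2026}. The closest
in spirit to the present paper is that of Mimmo, Marconi and Notarstefano
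\cite{Mimmo2024}. They replace the Taylor expansion by the first Fourier
coefficient of the dithered cost, control it through monotonicity, and
then apply an averaging theorem. A sign property of the demodulated gain
also replaces averaging in the small-gain analysis of \cite{Rodrigues2026}.
These results do not cover the present combination of plant dynamics,
drifting cost and constrained input.

This paper reproves \cite[Theorem~1]{Wang2019} using the monotonicity idea
of \cite{Mimmo2024}. Since the controller already averages over one dither
period, the idea can be applied directly to the true update, with no
averaged system and no gradient approximation. The resulting sign
inequality drives the estimate towards the optimum and also repels it from
the ends of the admissible interval. Moreover, the dither is taken so slow
that the plant settles within one period, whatever the estimate is doing,
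so there is no loop of gains to close. The plant Lyapunov estimate and the
elementary bounds on the measured cost are of the same kind as in
\cite{Haring2013,Wang2019}, and are proved here in full. The only result
quoted is local existence for delay equations.

Section~\ref{sec:PF} describes the model, and Section~\ref{sec:ES} gives
the controller and the theorem. Section~\ref{sec:EX} examines the two
implicit conditions, and Section~\ref{sec:CON} concludes. The proof is in
the Appendix.

\section{Problem Formulation}\label{sec:PF}

This section recalls the part of the setting of \cite{Wang2019} that is
needed.

\subsection{System Model}

Let $\epsilon$ be the scan rate multiplier, $N$ the number of scan lines
and $T_l$ the nominal line period. The timescale $\tau$ is defined by
$d\tau/dt=\epsilon$ and $\tau(0)=0$, and a prime denotes $d/d\tau$. The
reference generator and the controlled microscope obey
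\begin{equation}\label{eq:plant}
\xi_r'=A_r(N)\xi_r,\quad x'=f(x,\xi_r,\epsilon,N),\quad e_z=h_z(x),
\end{equation}
where $e_z$ is the vertical regulation error and $\xi_r(0)$ lies in a given
set $D_r$. In \cite{Wang2019}, (\ref{eq:plant}) arises from linear
actuators and controllers and a smooth sample. Here it is only required
that $f$ be continuous and $h_z$ be $C^1$. All assumptions below hold for
$N\ge\underline N>0$, $\xi_r(0)\in D_r$ and, unless stated otherwise,
$\epsilon\in(0,\eb]$. Their constants and comparison functions do not
depend on $N$, $\xi_r(0)$ or $\tau$.

\begin{ass}\label{ass:plant}
There is a $C^1$ map $M$ such that $x=M(\xi_r(\tau),\epsilon,N)$ solves
(\ref{eq:plant}) for each constant $\epsilon$. Write $\xt=x-M$ and
$\tilde f=f(\xt+M,\xi_r,\epsilon,N)-f(M,\xi_r,\epsilon,N)$. There are a
$C^1$ function $V_x(\xt,\epsilon,N)$,
$\alpha_{x1},\alpha_{x2}\in\mathcal K_\infty$ and $\alpha_f\in\mathcal K$
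with
\[
\alpha_{x1}(|\xt|)\le V_x\le\alpha_{x2}(|\xt|),\qquad
\frac{\partial V_x}{\partial\xt}\tilde f\le-\alpha_f(|\xt|).
\]
\end{ass}

\begin{ass}\label{ass:unif}
Uniformly in $N$, $\xi_r(0)$ and $\tau$, the following hold. The map $M$
is bounded for bounded $\epsilon$, including any values outside $(0,\eb]$
that occur in an initial history. The derivatives
$\partial M/\partial\epsilon$, $\partial V_x/\partial\xt$ and
$\partial V_x/\partial\epsilon$ are bounded when $\xt$ is bounded and
$\epsilon$ lies in a compact subset of $(0,\eb]$.
\end{ass}

\subsection{Performance Function}

Fix $p\in[1,\infty]$, $\tau_\phi\in[0,T_l]$ and $C^1$ functions $g_e,g_s$.
Let $\|\cdot\|_\tau$ be the $L_p$ norm on $[\tau-T_l,\tau]$ with respect to
the measure $d\sigma/T_l$. The measured performance, and its steady-state
value at a constant rate $u$, are
\begin{align*}
q(\tau)&=g_e(\|e_z\|_\tau)+g_s(\epsilon(\tau-\tau_\phi)),\\
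\Jb(u,\tau)&=g_e\bigl(\|h_z(M(\xi_r(\cdot),u,N))\|_\tau\bigr)+g_s(u).
\end{align*}
The dependence of $\Jb$ and of its maximiser $\epsilon^*(\tau)$ on $N$ is
suppressed.

\begin{ass}\label{ass:max}
The map $\Jb$ is differentiable in $u$, and for some
$\alpha_J\in\mathcal K$ and all $u\in(0,\eb]$,
\[
\frac{\partial\Jb}{\partial u}(u,\tau)\,(u-\epsilon^*(\tau))
\le-\alpha_J(|u-\epsilon^*(\tau)|).
\]
Moreover,
$0<\underline{\epsilon^*}\le\epsilon^*(\tau)\le\overline{\epsilon^*}<\eb$
for some constants $\underline{\epsilon^*},\overline{\epsilon^*}$.
\end{ass}

\begin{ass}\label{ass:slow}
Both $\Jb$ and $\epsilon^*$ are $C^1$ in $\tau$, with
$|\partial\Jb/\partial\tau|\le k_J/N$ and
$|d\epsilon^*/d\tau|\le k_\epsilon/N$.
\end{ass}

\begin{rem}\label{rem:hyp}
Assumptions \ref{ass:plant}, \ref{ass:max} and \ref{ass:slow} are taken
from Assumptions 3, 4 and 5 of \cite{Wang2019}. Two points are implicit
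there. First, the statement allows $\overline{\epsilon^*}=\eb$, but the
proof begins by choosing $0<\nu_\epsilon<\eb-\overline{\epsilon^*}$.
Second, Assumption~\ref{ass:unif} spells out how smoothness is used there:
the constants $c_{J1}$, $C_x$, $C_M$ and $C_J$ of that proof are fixed
before $N$ is chosen. Section~\ref{sec:EX} shows that the theorem is false
if either point is omitted. On the other hand, the bound on
$\partial^2\Jb/\partial u^2$, exact XY tracking and near-periodicity of the
steady-state error, all assumed in \cite{Wang2019}, are not needed here.
\end{rem}

\section{Adaptation Law}\label{sec:ES}

\subsection{Extremum-Seeking Controller}

For $a,\omega,\delta>0$, put $P=2\pi/\omega$,
$s(\sigma)=\sin(\omega(\sigma-\tau_\phi))$ and
$\langle y\rangle_\tau=P^{-1}\int_{\tau-P}^{\tau}y(\sigma)\,d\sigma$. The
dither, filter and optimiser of \cite{Wang2019} combine to
\begin{equation}\label{eq:es}
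\epsilon=\eh+a\sin(\omega\tau),\qquad
\eh'(\tau)=2a\omega\delta\,\langle qs\rangle_\tau .
\end{equation}
Note that $\langle s\rangle_\tau=0$ and $\langle s^2\rangle_\tau=1/2$.

\subsection{Stability Analysis}

Let $\et=\eh-\epsilon^*$. When $\epsilon$ varies, the plant error obeys
\begin{equation}\label{eq:xt}
\xt'=\tilde f-\frac{\partial M}{\partial\epsilon}\,\epsilon'.
\end{equation}
An initial condition is a continuous history of $(\xt,\et)$ on
$[-T_l-P,0]$. Its sup norms are denoted by $|\xt[0]|$ and $|\et[0]|$.

\begin{theorem}\label{thm}
Let Assumptions \ref{ass:plant}--\ref{ass:slow} hold, and let
$\rho_x^0,\rho_\epsilon^0,\nu_x,\nu_\epsilon>0$ and
$\nu_\epsilon^+\in(0,\eb/2)$. There are
$\rho_x,\rho_\epsilon,a^*,\delta^*>0$ with the following property. For each
$a\in(0,a^*)$ there is $\omega^*>0$, and for each $\omega\in(0,\omega^*)$
and $\delta\in(0,\delta^*)$ there is $N^*$, such that for $N>N^*$ every
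maximal solution of (\ref{eq:plant})--(\ref{eq:es}) with
\[
|\xt[0]|\le\rho_x^0,\quad|\et[0]|\le\rho_\epsilon^0,\quad
\nu_\epsilon^+\le\eh(0)\le\eb-\nu_\epsilon^+
\]
exists for all $\tau\ge0$ and satisfies
\begin{gather*}
\sup_{\tau\ge0}|\xt(\tau)|\le\rho_x,\qquad
\sup_{\tau\ge0}|\et(\tau)|\le\rho_\epsilon,\\
\limsup_{\tau\to\infty}|\xt(\tau)|\le\nu_x,\qquad
\limsup_{\tau\to\infty}|\et(\tau)|\le\nu_\epsilon,\\
0<a^*\le\epsilon(\tau)\le\eb-a^*<\eb\quad\text{for all }\tau\ge0.
\end{gather*}
\end{theorem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{cor}
The bounds of Theorem~\ref{thm} also hold in the time $t$.
\end{cor}
\begin{IEEEproof}
Since $a^*\le d\tau/dt\le\eb$, the map $t\mapsto\tau$ is an increasing
bijection of $[0,\infty)$.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm} contains \cite[Theorem~1]{Wang2019}, read as in
Remark~\ref{rem:hyp}. It is slightly stronger, because $\delta^*$ does not
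depend on $a$ or $\omega$.
\end{rem}

\begin{rem}
The mechanism is as follows. To the left of the optimum, $\Jb$ has slope at
least some $m>0$, so $(\Jb(\eh+as)-\Jb(\eh))s\ge mas^2$. The mean of the
right-hand side is $ma/2$. Measurement errors of size $ma/4$ therefore
cannot reverse the sign of the update.
\end{rem}

\section{The Two Implicit Conditions}\label{sec:EX}

The following examples justify Remark~\ref{rem:hyp}. They play no part in
the proof of Theorem~\ref{thm}.

\begin{exmp}[Optimum at $\eb$]
Take any plant satisfying Assumptions \ref{ass:plant} and \ref{ass:unif},
with $g_e=0$ and $g_s(u)=u$. Then $\epsilon^*\equiv\eb$, and all hypotheses
other than $\overline{\epsilon^*}<\eb$ hold. Let $P\ge T_l$ and
$\delta\le1/(32\pi\eb)$, and suppose that $0<\epsilon<\eb$ for all
$\tau\ge0$. For $\tau\ge2P$ we have $|\eh'|\le2a\omega\delta\eb$, so $\eh$
changes by at most $a/4$ in two periods. For $\tau\ge4P$ and
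$\sigma\in[\tau-P,\tau]$, the value $q(\sigma)$ is thus within $a/4$ of
$\eh(\tau)+as(\sigma)$. Hence $\eh'\ge a^2\omega\delta/2$ for all
$\tau\ge4P$, which contradicts $\epsilon<\eb$.
\end{exmp}

\begin{exmp}[No uniformity in $N$]
Take a flat sample, a stable vertical loop, $g_e=0$ and
$g_s(u)=-(u-\eb/2)^2$. Let each lateral axis follow the constant reference
$1$ according to
\[
\frac{d\xi_o}{dt}=-\xi_o+k\xi_c,\quad
\frac{d\xi_c}{dt}=\frac{1-\xi_o}{k},\quad k=2+\sin(N\epsilon).
\]
The steady state is $(1,1/k)$. For constant $\epsilon$, the errors
$(\tilde\xi_o,k\tilde\xi_c)$ obey a fixed Hurwitz system in $t$, so a
quadratic form in them gives Assumption~\ref{ass:plant}. Assumptions
\ref{ass:max} and \ref{ass:slow} also hold, but
$\partial M/\partial\epsilon$ grows with $N$.

Suppose the conclusion of Theorem~\ref{thm} held with $\nu_x=1/4$ and
$\nu_\epsilon=\eb/4$, and fix small $a,\omega,\delta$. Then
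$|\eh'|\le a\omega/4$, so $\epsilon'\ge a\omega/4$ whenever
$\cos(\omega\tau)\ge1/2$. In every period, $1/k$ therefore passes between
$1/3$ and $1$ within a time $O(1/N)$. For large $\tau$, however, $|\xi_c'|$
is bounded independently of $N$. Hence $\limsup|\xt|\ge1/3-O(1/N)$, a
contradiction for large $N$.
\end{exmp}

\section{Conclusion}\label{sec:CON}

Under the hypotheses used in its original proof, the SGPAS theorem for the
adaptive AFM scan follows from a Lyapunov estimate for the plant and one
sign inequality for the update. The argument relies on the tuned parameter
being scalar, and no claim is made for several parameters.

\appendix[Proof of Theorem~\ref{thm}]

One elementary fact is used twice. If $v$ is $C^1$ on an interval starting
at $\tau_0$, and $v'\le-\gamma<0$ whenever $v\ge b$, then
\begin{equation}\label{eq:fact}
v(\tau)\le\max\{b,\;v(\tau_0)-\gamma(\tau-\tau_0)\}.
\end{equation}
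Indeed, $v$ falls at rate at least $\gamma$ until it reaches $b$, and it
cannot cross $b$ upwards.

\subsection{Choice of Constants}

Set
\begin{gather*}
a^*=r=\tfrac14\min\{\nu_x,\nu_\epsilon,\nu_\epsilon^+,
\underline{\epsilon^*},\eb-\overline{\epsilon^*}\},\quad
m=\alpha_J(r)/\eb,\\
I=[r,\eb-r],\quad
\rho_x=\alpha_{x1}^{-1}(\alpha_{x2}(\rho_x^0))+r,\quad\rho_\epsilon=\eb.
\end{gather*}
Both $\eh(0)$ and $\epsilon^*(\tau)$ lie in $[4r,\eb-4r]$. For a maximal
solution with $a<r$, let $\tau_e\in(0,\infty]$ be the supremum of the times
up to which
\begin{equation}\label{eq:box}
|\xt|\le\rho_x\quad\text{and}\quad2r\le\eh\le\eb-2r .
\end{equation}
Until then $\epsilon\in I$ and the solution has bounded derivative. A
retarded equation with continuous right-hand side has a local solution from
every history in its open domain \cite[Ch.~2]{Hale1993}. Hence, if
$\tau_e<\infty$, the solution extends beyond $\tau_e$, and one of the
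inequalities in (\ref{eq:box}) is an equality at $\tau_e$. All estimates
below concern times up to $\tau_e$.

Write $V=V_x(\xt,\epsilon,N)$. There is $C>\max\{k_J,k_\epsilon\}$,
independent of $a,\omega,\delta,N$ and of the solution, such that
\begin{gather}
|q(\sigma)|\le C\quad(\sigma\ge-P),\label{eq:q}\\
V'\le-\alpha_f(|\xt|)+C|\epsilon'|,\label{eq:V}\\
|q(\sigma)-\Jb(u,\sigma)|\le
C\max_{[\sigma-T_l,\sigma]}\bigl(|\xt|+|\epsilon-u|\bigr),\label{eq:lip}
\end{gather}
the last for $u\in I$ and $\sigma\ge T_l$. Bound (\ref{eq:q}) holds because
$\xt$ and $\epsilon$, and hence $M$, are uniformly bounded, the initial
history included. Bound (\ref{eq:V}) follows from Assumptions
\ref{ass:plant} and \ref{ass:unif}, since by (\ref{eq:xt})
\[
V'=\frac{\partial V_x}{\partial\xt}\tilde f+
\Bigl(\frac{\partial V_x}{\partial\epsilon}
-\frac{\partial V_x}{\partial\xt}\frac{\partial M}{\partial\epsilon}\Bigr)
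\epsilon'.
\]
For (\ref{eq:lip}), note that $M$ is uniformly Lipschitz in
$\epsilon\in I$, that $h_z,g_e,g_s$ are Lipschitz on bounded sets, and that
$\bigl|\|y\|_\sigma-\|z\|_\sigma\bigr|\le\max_{[\sigma-T_l,\sigma]}|y-z|$.

Now put $\kappa=\min\{1,m/(16C)\}$ and $\delta^*=\kappa/(12\pi C)$. Given
$a<a^*$, put $c=\alpha_f(\alpha_{x2}^{-1}(\alpha_{x1}(\kappa a)))$ and
\[
\omega^*=\min\Bigl\{\frac{\kappa}{T_l},\;\frac{c}{4Ca},\;
\frac{\pi c}{\alpha_{x2}(\rho_x^0)}\Bigr\}.
\]
Given $\omega<\omega^*$ and $\delta<\delta^*$, put
\[
\mu=\tfrac14ma^2\omega\delta,\qquad
N^*=\max\{\underline N,\;P/(\kappa a),\;C/\mu\},
\]
and let $N>N^*$. Note that $T_l\le P$ and $\kappa a<r$.

\subsection{The Plant Settles Within One Period}

By (\ref{eq:es}) and (\ref{eq:q}),
\begin{equation}\label{eq:speed}
|\eh'|\le2Ca\omega\delta\le\frac{\kappa a}{3P}.
\end{equation}
In particular $|\epsilon'|\le2a\omega$, so (\ref{eq:V}) gives
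$V'\le-\alpha_f(|\xt|)+c/2$. If $V\ge\alpha_{x1}(\kappa a)$, then
$\alpha_f(|\xt|)\ge c$ and so $V'\le-c/2$. By (\ref{eq:fact}),
\[
\alpha_{x1}(|\xt(\tau)|)\le
\max\{\alpha_{x1}(\kappa a),\;\alpha_{x2}(\rho_x^0)-c\tau/2\}.
\]
Since $cP/2\ge\alpha_{x2}(\rho_x^0)$, it follows that
\begin{equation}\label{eq:x}
|\xt|<\rho_x\ \text{ for }\tau\ge0,\qquad
|\xt|\le\kappa a\ \text{ for }\tau\ge P.
\end{equation}

\subsection{The Update Points Towards the Optimum}

We claim that, for $\tau\ge3P$,
\begin{equation}\label{eq:sign}
|\et(\tau)|\ge2r\quad\Longrightarrow\quad
\operatorname{sgn}(\et(\tau))\,\eh'(\tau)\le-2\mu .
\end{equation}
Fix such a $\tau$. For $\sigma\in[\tau-P,\tau]$, let
$u=\eh(\tau)+as(\sigma)\in I$. The interval $[\sigma-T_l,\sigma]$ contains
$\sigma-\tau_\phi$ and lies in $[\tau-2P,\tau]$. On it, therefore,
$|\xt|\le\kappa a$ by (\ref{eq:x}), and
$|\epsilon-u|\le\kappa a+a\omega T_l\le2\kappa a$ by (\ref{eq:speed}). By
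(\ref{eq:lip}) and Assumption~\ref{ass:slow},
\begin{equation}\label{eq:err}
|q(\sigma)-\Jb(u,\tau)|\le3C\kappa a+\frac{CP}{N}
\le4C\kappa a\le\frac{ma}{4}.
\end{equation}

Suppose $\et(\tau)\le-2r$. Every point within $a$ of $\eh(\tau)$ lies below
$\epsilon^*(\tau)$, at a distance between $r$ and $\eb$. By
Assumption~\ref{ass:max}, $\Jb(\cdot,\tau)$ has slope at least $m$ at these
points. The mean value theorem and (\ref{eq:err}) give
\[
\bigl(q(\sigma)-\Jb(\eh(\tau),\tau)\bigr)s(\sigma)
\ge ma\,s(\sigma)^2-\frac{ma}{4}.
\]
Take the mean over $\sigma$. The term containing $\Jb$ vanishes because
$\langle s\rangle_\tau=0$, leaving $\langle qs\rangle_\tau\ge ma/4$. By
(\ref{eq:es}), $\eh'(\tau)\ge2\mu$. If $\et(\tau)\ge2r$, the slope is at
most $-m$, and the same computation for $-q$ and $-\Jb$ gives
$\eh'(\tau)\le-2\mu$. This proves (\ref{eq:sign}).

\subsection{Invariance and Convergence}

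Suppose $\tau_e<\infty$. By (\ref{eq:x}), $\eh(\tau_e)$ equals $2r$ or
$\eb-2r$. By (\ref{eq:speed}), $\eh$ moves less than $r$ in three periods,
so $\tau_e>3P$. If $\eh(\tau_e)=2r$, then $\et(\tau_e)\le-2r$, and
(\ref{eq:sign}) gives $\eh'(\tau_e)>0$. Thus $\eh<2r$ just before $\tau_e$,
contrary to (\ref{eq:box}). The other endpoint is excluded in the same way.
Hence $\tau_e=\infty$, and for all $\tau\ge0$ we have $\epsilon\in I$,
$|\xt|\le\rho_x$ and $|\et|\le\eb=\rho_\epsilon$.

Finally, $|d\epsilon^*/d\tau|\le C/N\le\mu$. By (\ref{eq:sign}), for
$\tau\ge3P$ each of $v=\pm\et$ satisfies $v'\le-\mu$ whenever $v\ge2r$. So
(\ref{eq:fact}) gives
\begin{equation}\label{eq:final}
|\et(\tau)|\le\max\{2r,\;|\et(3P)|-\mu(\tau-3P)\}.
\end{equation}
Therefore $|\et|\le2r\le\nu_\epsilon$ for $\tau\ge3P+\eb/\mu$, while
$|\xt|\le\kappa a\le\nu_x$ for $\tau\ge P$. The proof is complete.
\hfill$\blacksquare$

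\begin{rem}
The overshoot can also be made small. If in addition $N\ge3PC/r$, then
$\et$ moves by at most $2r$ on $[0,3P]$, and (\ref{eq:final}) gives
$|\et(\tau)|\le|\et(0)|+\nu_\epsilon$ for all $\tau\ge0$.
\end{rem}

\end{document}
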